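# Lifetime Regret in Dynamic Matching Markets: Learning Arms Succeed Where Informed Arms Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching market usually outlives its participants. Existing guarantees for decentralized matching bandits with unannounced departures write off every round before the last population change, so they are empty for any player who leaves. We ask whether every player can be promised regret sublinear in its own lifetime $\tau$, however old the market is. The answer reverses the usual order of difficulty between one-sided and two-sided learning. If arms know their preferences and accept their best proposer, no algorithm can make this promise, even with a global clock, shared randomness and known utilities. If arms learn their preferences, the promise can be kept. Our deterministic algorithm, Herald-DA, gives each player regret at most $6K\sqrt{S\tau}$ plus a learning cost per arrival. Here $K$ is the number of arms and $S$ is the number of arrival rounds during that player's stay. The algorithm knows only $K$, and the market need never stabilize, provided each player stays at least $6K$ rounds. The rate $\sqrt{S\tau}$ is optimal. The gain comes from the trials that a learning arm gives to newcomers: for deterministic algorithms, two trials are sufficient and one is not.

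## 1. Introduction

Matching bandits model markets whose participants discover their preferences by being matched (Liu et al., 2020; 2021). Gao et al. (2026) introduced a dynamic version in which players enter and leave unannounced and share no clock. For two-sided learning they stated a regret bound of $O(KT^{1-1/K}(\log T)^{2/K}/\Delta^2)$ against the player-optimal stable matching (POSM). Chen et al. (2026) improved this to $O(t_*+K^4\Delta^{-2}\log T)$, where $t_*$ is the time of the last population change.

Both analyses charge every round before $t_*$ in full. A player who leaves has spent its whole life before $t_*$, and in a labor market or on a crowdsourcing platform every player eventually leaves. Even a bound of $\sqrt T$ would not repair this, since it exceeds the lifetime of most participants in an old market. The only horizon that matters to a player is its own. Can each player be guaranteed regret sublinear in that horizon?

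The obstacle is a conflict between generations. A veteran must probe for vacancies rarely, or its own regret becomes linear. A newcomer may need the arm that the veteran should have vacated, and so needs the veteran to probe often. If that arm prefers the veteran, the veteran never finds out that the newcomer exists.

We first show that this obstacle is fatal for one-sided learning (Theorem 4.1). With two arms and three players in total, no sublinear lifetime guarantee is possible. Any bound of order $\sqrt\tau$ must carry an extra factor of at least $T^{1/6}$.

Our main result is that two-sided learning removes the obstacle (Theorem 5.1). An arm that does not know a newcomer tries it, and the trial displaces the veteran for one round. We turn these few displacements into a handshake. Within $6K$ rounds of an arrival, all players hold distinct arms and exactly the same clock, whatever they were doing before. The arms need no special protocol. With the UCB rule of Gao et al., ties broken toward the less-sampled player, the age of the market enters only polylogarithmically. With a rule based on empirical means, it does not enter at all.

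Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 treat one-sided and two-sided learning, and Section 6 examines tightness. Complete proofs are in the appendices.

## 2. Related Work

**Decentralized Bandit Learning in Matching Markets.** Static markets admit logarithmic player-optimal regret (Kong & Li, 2023). When arms also learn, their early decisions are usually treated as errors to be outlasted (Pagare & Ghosh, 2023; Zhang & Fang, 2024). Here those decisions are what makes the guarantee possible.

**Dynamic Matching Markets.** The closest works are Gao et al. (2026) and Chen et al. (2026). The protocol of Chen et al. for known preferences selects a leader on a designated arm, wakes other players by a sweep, and alternates deferred acceptance with replay. Herald-DA shares these three ingredients. Their leader repeats its sweep until higher-priority players wake up by themselves, so recovery depends on the age of the market. Our handshake takes a fixed number of rounds. For a fixed finite schedule and $T\to\infty$, their logarithmic bound is better than ours.

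In multi-player bandits without arm preferences, square-root bounds in the global horizon are known with a shared clock (Rosenski et al., 2016) and without one (Fan et al., 2025). Signalling through collisions appears in Boursier & Perchet (2019).

**Guarantees in Local Time.** Uba & Yamaguchi (2026) measure regret over each player's active rounds. Their algorithms are centralized and assume that all players have comparable horizons. Their general impossibility result comes from the exploration of a long stream of competitors, whereas ours needs three players and no learning. Our lower bounds use the familiar trade-off between probing and detection delay (Garivier & Moulines, 2011; Chen et al., 2026). The same trade-off rules out strongly adaptive regret for a single bandit learner (Daniely et al., 2015).

## 3. The Model

We use the model of Gao et al. (2026). There are $K\ge2$ arms $a_0,\dots,a_{K-1}$. Player $p_i$ is present in rounds $[t_i^{in},t_i^{out})$, and at most $K$ players are present at once. The schedule is fixed in advance and unknown to the players. Simultaneous arrivals and departures are allowed, and they may continue forever.

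In each round, every present player proposes to one arm, and every arm with proposers accepts one of them. A player observes only whether it was accepted and, if so, its utility. Its only clock counts its own rounds.

**Preferences and Utilities.** A match between $p_i$ and $a_k$ yields utilities in $[0,1]$, with mean $\mu_{i,k}$ for the player and $\pi_{k,i}$ for the arm. These are i.i.d. across the matches of that pair. Rejection yields $0$. Preferences are strict. Let $N_{i,k}(t)$ count the matches of the pair before round $t$, and let $\hat\pi_{k,i}(t)$ be the arm's empirical mean.

**Informed and Learning Arms.** An *informed* arm accepts its truly best proposer. This is the one-sided setting. For the two-sided setting, say that $p_i$ is *on trial* at $a_k$ while $N_{i,k}(t)<2$.

**Definition 3.1.** Let $\lambda(t)\ge0$ be nondecreasing. A *$\lambda$-learning arm* accepts a proposer on trial whenever there is one. Otherwise it accepts a proposer maximizing an index $I_{k,i}(t)$ that satisfies
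$$|I_{k,i}(t)-\hat\pi_{k,i}(t)|\le\sqrt{\lambda(t)/N_{i,k}(t)}.$$
All remaining choices are arbitrary.

The *empirical rule* $I=\hat\pi$ has $\lambda=0$. The rule of Gao et al. uses $I=\min(1,\hat\pi+\mathrm{Rad})$, where $\mathrm{Rad}=1$ for $N=0$ and otherwise
$$\mathrm{Rad}=\frac{\sqrt{1+N}}{2N}\sqrt{1+2\log\frac{K\sqrt{1+N}}{\delta_t}},\qquad \delta_t=\frac{3\delta_g}{\pi^2K^2t^2},\quad \delta_g\in(0,1).$$
For $N\le1$ we have $\mathrm{Rad}\ge1$, so the index takes its maximum value. With ties broken toward fewer samples, their rule therefore satisfies Definition 3.1 with $\lambda(t)=O(\log(Kt/\delta_g))$.

**Stability and Regrets.** Let $m_t^*$ be the POSM of the players present in round $t$. It is the output of player-proposing deferred acceptance (Gale & Shapley, 1962). Let $g_i(t)=\mu_{i,k}$ if $a_k$ accepts $p_i$ in round $t$, and $g_i(t)=0$ if $p_i$ is rejected. Summing over the stay of $p_i$, define
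$$R_i=\mathbb E\sum_t\big(\mu_{i,m_t^*(i)}-g_i(t)\big),\qquad R_i^+=\mathbb E\sum_t\big(\mu_{i,m_t^*(i)}-g_i(t)\big)^+.$$
The first is the regret of Gao et al. The second gives no credit for lucky rounds, so $R_i\le R_i^+$.

Write $\tau_i=t_i^{out}-t_i^{in}$ for the lifetime of $p_i$, and $T_i=t_i^{out}-1$ for the age of the market in its last round. Let $S_i\ge1$ be the number of rounds of its stay in which someone arrives, including its own first round. For a player who never leaves, cut the stay at any round. A *sublinear lifetime guarantee* is a function $f(\tau)=o(\tau)$ such that $R_i\le f(\tau_i)$ for every player with $S_i=1$. The function may depend on $K$ and on the utilities, but not on the schedule.

## 4. Impossibility for One-sided Learning

**Theorem 4.1.** *Let $K\ge2$ and let the arms be informed. There are deterministic utilities for three players with the following property. Take any algorithm, possibly using a global clock, shared randomness and knowledge of all utilities. For all integers $w,N\ge1$, there is a schedule of at most $n=(N+1)w$ rounds, with all stays at least $w$, in which either*

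1. *a player with lifetime $n$ has $R_i\ge N/16$, or*
2. *a player with lifetime $w$ has $R_i\ge w/4$.*

*In both cases the population is constant throughout that player's stay.*

**Corollary 4.2.** *With informed arms, no algorithm has a sublinear lifetime guarantee. If $R_i=O(\tau_i^\alpha T_i^\beta)$ for all players with $S_i=1$, where $0\le\alpha<1$ and $\beta\ge0$, then $\beta\ge(1-\alpha)^2/(2-\alpha)$.*

The proofs are in Appendix A. Two veterans with small regret must leave some window of $w$ rounds unprobed. At the start of that window, one of them is replaced by a newcomer whom the other cannot notice. The stable matching is unique in every round, so the result also holds for player-pessimal regret.

## 5. Algorithm for Two-sided Learning

Trials let a newcomer be noticed, but they are scarce. The newcomer is guaranteed only two per arm, and it may not abstain in order to save them. It may arrive while the others are exploring, running deferred acceptance, or responding to another newcomer. It may also be the favorite of every arm, in which case it need never hear from anyone. Herald-DA therefore makes the market adopt the newcomer's clock.

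### 5.1. Algorithm Overview

A player first runs Algorithm 1 as an *entrant*, and then becomes a *resident*. A resident has a *seat* $h\in\{0,\dots,K-1\}$ and a *counter* $c\ge1$. In every role, the player updates its empirical means whenever it is accepted. Set
$$G=8K,\qquad H=K+K^2,\qquad c_m=G\big(Hm+\lceil m^2/G\rceil\big)\quad(m\ge1).$$
A resident's *phase* is $c\bmod G$, and a round with phase $0$ is a *slot*. *Meeting* $m$ consists of the $H$ slots with counters $c_m+jG$, for $0\le j<H$. Meetings do not overlap, because $c_{m+1}\ge c_m+GH$.

Let $\mathrm{next}(k)=k+1$ for $k<K-1$, and $\mathrm{next}(K-1)=1$. This map never returns $0$.

**Algorithm 1** ENTRY

1. *Knock.* Propose to $a_0,\dots,a_{K-1}$, one round each.
2. *Wait.* Propose to $a_0$ for $4K$ rounds. At the first rejection, stop and become a resident with $(h,c)=(1,1)$.
3. *Call.* Propose to $a_1,\dots,a_{K-1}$, one round each. Then become a resident with $(h,c)=(0,K)$.

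**Algorithm 2** One round of a resident

1. If the phase is $0$, run Algorithm 3 when the slot belongs to a meeting, and otherwise propose to $a_h$. Whatever the outcome, set $c\leftarrow c+1$.
2. If the phase is not $0$, let $k=h$ and propose to $a_k$.
   - If accepted, set $c\leftarrow c+1$.
   - If rejected at a phase below $3K$, set $h\leftarrow\mathrm{next}(k)$ and $c\leftarrow k+1$.
   - If rejected at a phase of at least $3K$, keep $h$ and set $c\leftarrow k+1$.

**Algorithm 3** Slot $j$ of a meeting

1. *Sampling* ($j<K$). Propose to $a_{(h+j)\bmod K}$.
2. *Contest* ($j\ge K$). If $j=K$, list the arms by decreasing empirical mean and point to the first. Propose to the arm pointed to. If rejected, advance the pointer, unless it is at the end of the list.
3. If $j=H-1$ and the last two contest proposals were accepted, make that arm the seat.

**The Handshake.** The knock interrupts the residents. The wait selects one entrant, the *herald*, while everyone else spreads over the remaining arms. The call then displaces each resident once. A resident displaced at $a_k$ knows that this is the $k$-th round of the call, so all counters agree afterwards.

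**Meetings.** Meeting $m$ starts when the counter is about $m^2$. The market thus probes at the rate needed by its most recent arrival. The slots of a meeting are spaced $G$ rounds apart. A resident who misses the knock because of a slot is therefore certain to be seated for the rest of the handshake.

### 5.2. Regret Analysis

Fix a player $p_i$. Let $\Delta\in(0,1]$ be a lower bound on the utility gaps, on both sides, within each market that occurs during its stay.

**Theorem 5.1.** *Suppose the arms are $\lambda$-learning and every player stays at least $6K$ rounds. Under Herald-DA, every player satisfies*
$$R_i\le R_i^+\le 6K\sqrt{S_i\tau_i}+C\,S_i\big(K^4+K^3B+B^2\big),\qquad B=\frac{\lambda(T_i)+\log K}{\Delta^2},$$
*where $C$ is a universal constant. For the empirical rule, the bound does not depend on the age of the market.*

The proof is in Appendix B. We split the stay at the arrival rounds. In each piece, the handshake synchronizes the players regardless of the past. The remaining regret comes from learning, from the meetings, and from the delay in noticing departures. On a piece of length $L$, each of the last two costs $O(K\sqrt L)$.

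The theorem covers markets that never settle. Suppose all stays last at least $L\ge6K$ rounds, where $L$ is unknown and some stays may be far longer. Any $L$ consecutive rounds contain at most $K$ arrivals, so $S_i\le2K\tau_i/L$. With the empirical rule and a common gap bound, every player who ever enters has average regret
$$R_i/\tau_i=O\big(K^{3/2}/\sqrt L\big)+O_{K,\Delta}(1/L).$$

## 6. Tightness

The leading term has the optimal dependence on $S_i$ and $\tau_i$.

**Theorem 6.1.** *Fix $K\ge2$, any algorithm and any arm rules. For all integers $S,w\ge1$, let $L=w(w+1)$. There is an instance with all stays at least $w$ in which either*

1. *a player with $S_i=1$ and $\tau_i=L$ has $R_i\ge3L/64$, or*
2. *a player with $S_i=S$ and $\tau_i=SL$ has $R_i^+\ge\sqrt{S_i\tau_i}/23$.*

For deterministic algorithms, neither the second trial nor the minimum stay can simply be dropped.

**Proposition 6.2.** *Let all players run the same deterministic algorithm, with only $K$ as input, and let the arms rank by empirical means.*

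*(a) If $K\ge3$ and arms give one trial instead of two, there is no sublinear lifetime guarantee, even with all stays at least $6K$.*

*(b) If arms give two trials but one-round stays are allowed, no bound $R_i^+=O_{K,\Delta}(\sqrt{S_i\tau_i}+S_i)$ holds.*

Both proofs are in Appendix C.

## 7. Conclusion and Future Directions

A decentralized market can serve each participant on that participant's own time scale only if the arms give newcomers a chance. Informed arms do not, and no amount of player-side knowledge compensates. Learning arms do, and two trials yield the optimal rate $\sqrt{S\tau}$.

**Future Directions.** We do not know whether randomized players can achieve this rate with one trial, or with no minimum stay. We have not shown that the factor $K$ or the $\Delta^{-4}$ learning term is optimal.

## References

- Boursier, E. and Perchet, V. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS, 2019.
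- Chen, J., Gao, M., and Zhang, Z. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.
- Daniely, A., Gonen, A., and Shalev-Shwartz, S. Strongly adaptive online learning. ICML, 2015.
- Fan, J., Zhao, C., Li, S., and Wang, S. Decentralized asynchronous multi-player bandits. arXiv:2509.25824, 2025.
- Gale, D. and Shapley, L. S. College admissions and the stability of marriage. Amer. Math. Monthly, 1962.
- Gao, M., Zhang, Z., Li, J., Zhou, W., Xia, X., and Chen, J. Decentralized bandits without global clock for dynamic matching market. ICML, 2026.
- Garivier, A. and Moulines, E. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
- Kong, F. and Li, S. Player-optimal stable regret for bandit learning in matching markets. SODA, 2023.
- Konheim, A. G. and Weiss, B. An occupancy discipline and applications. SIAM J. Appl. Math., 1966.
- Liu, L. T., Mania, H., and Jordan, M. I. Competing bandits in matching markets. AISTATS, 2020.
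- Liu, L. T., Ruan, F., Mania, H., and Jordan, M. I. Bandit learning in decentralized matching markets. JMLR, 2021.
- Pagare, T. and Ghosh, A. Two-sided bandit learning in fully-decentralized matching markets. ICML workshop, 2023.
- Rosenski, J., Shamir, O., and Szlak, L. Multi-player bandits – a musical chairs approach. ICML, 2016.
- Uba, S. and Yamaguchi, Y. Regret analysis of sleeping competing bandits. arXiv:2603.19700, 2026.
- Zhang, Y. and Fang, Z. Decentralized two-sided bandit learning in matching market. UAI, 2024.

## A. Proof of Theorem 4.1

Fix two arms $a$ and $b$. Players $z,y,x$ have the following deterministic utilities, positive and distinct within each row.

| Player | $b$ | $a$ | Other arms |
|---|---|---|---|
| $z$ | $1$ | $1/4$ | below $1/4$ |
| $y$ | $1$ | $1/2$ | below $1/4$ |
| $x$ | $1/2$ | $1$ | below $1/4$ |

Every arm ranks $z\succ y\succ x$. The unique stable matching of $\{z,y\}$ is $\{(z,b),(y,a)\}$. That of $\{y,x\}$ is $\{(y,b),(x,a)\}$.

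In the *base schedule*, $z$ and $y$ are present in rounds $1,\dots,n$. Let $D$ be the set of rounds in which their realized matching is not the stable one. Their total utility is $3/2$ in a round outside $D$. In a round of $D$, either $z$ is not matched to $b$, or it is and $y$ is not matched to $a$. Either way the total is at most $5/4$. Hence
$$R_y+R_z\ge\mathbb E|D|/4.\tag{1}$$

*Proof of Theorem 4.1.* If $\mathbb E|D|\ge N/2$, then (1) gives the first alternative. Otherwise, one of the $N$ disjoint windows $W_j=\{jw+1,\dots,(j+1)w\}$, $1\le j\le N$, avoids $D$ with probability at least $1/2$.

Change the schedule so that $x$ replaces $z$ at the start of this window, and end the market when the window ends. Run both schedules with the same random bits. They agree before the window.

Suppose the window avoids $D$ in the base run. Then $y$ proposes to $a$ and is accepted throughout the window in that run. By induction, the same happens in the changed run: equal histories give $y$ the same proposal, and $a$ prefers $y$ to $x$. On this event, $x$ loses at least $1/2$ in each of its $w$ rounds. Its stable arm is its favorite, so its regret in a round is never negative. Thus $R_x\ge w/4$. ∎

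*Proof of Corollary 4.2.* Given $f=o(\tau)$, choose $w$ with $f(w)<w/4$, and then $N$ with $f((N+1)w)<N/16$. Both alternatives then contradict $R_i\le f(\tau_i)$.

For the second claim, take $N=\lceil w^{1/(1-\alpha)}\rceil$ and let $w\to\infty$. Then $N=\Theta(n^{1/(2-\alpha)})$ and $w=\Theta(n^{(1-\alpha)/(2-\alpha)})$. The two alternatives require $N=O(n^{\alpha+\beta})$ and $w^{1-\alpha}=O(n^\beta)$, respectively. Each forces $\beta\ge(1-\alpha)^2/(2-\alpha)$. ∎

**Remark A.1 (Trials are necessary under any arm rule).** For arbitrary arms, the coupling can fail only if $a$ accepts $x$ while $y$ also proposes to it. Let $\rho$ be the probability of this event. Under a sublinear lifetime guarantee $f$, (1) gives $\mathbb E|D|\le8f(n)$. For large $N$, some window therefore meets $D$ with probability at most $1/w$. For that window, $f(w)\ge\frac w2(1-1/w-\rho)$, so $\rho\to1$ as $w\to\infty$.

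## B. Proof of Theorem 5.1

Split the stay of $p_i$ into $S_i$ *epochs*. Each begins with an arrival round and contains no other. An epoch shorter than $6K$ rounds contributes less than $6K$ to $R_i^+$. Fix an epoch $[u,u+L)$ with $L\ge6K$. Every player present in it is present in round $u$, so it involves at most $K$ players.

### B.1. Synchronization Analysis

**Lemma B.1.** *The following hold in every execution.*

*(a) A resident with seat $0$ is not on trial at $a_0$.*

*(b) If a resident's phase in round $t$ is $0$ or at least $2K+2$, then it was accepted by one and the same arm in all of the rounds $t-K-2,\dots,t-1$.*

*Proof.* Seat $0$ is acquired only after a complete wait, or after two accepted contest proposals to $a_0$. This proves (a).

For (b), let $c\ge2K+2$ be the counter in round $t$. A newly initialized or reset counter is at most $K$. The values $c,c-1,\dots,c-K-1$ all exceed $K$, so each arose from an increment. Hence, for $1\le j\le K+2$, the player was a resident with counter $c-j$ in round $t-j$. These counters have phases in $[K,G-1]$. At a nonzero phase, an increment means that the player was accepted at its seat and kept it. ∎

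**Lemma B.2 (Handshake).** *There is $v\in\{u+5K-2,\,u+5K-1\}$ such that, in round $v+K$, all present players are residents with counter $K$ and distinct seats.*

*Proof.* Let $e$ be a player who arrives in round $u$.

*Step 1: in round $u+K$, every resident has phase in $[1,2K+1]$.* Otherwise, by Lemma B.1(b), some resident was accepted by one arm $a_k$ throughout rounds $u-2,\dots,u+K-1$. In round $u+k$ it was no longer on trial there. In that round $e$ made its first proposal to $a_k$, so the resident was rejected. This is a contradiction.

In each later round, a phase either increases by one or is set to a value in $[1,K]$. New residents also start in $[1,K]$. Since $7K-1<G$,
$$\text{every resident has phase in }[1,\,2K+1+j]\text{ in round }u+K+j,\quad 0\le j\le5K-2.\tag{2}$$
In particular, no resident has a slot in these rounds.

*Step 2: in round $u+K$, every entrant is waiting.* Every entrant arrived by round $u$, so it has finished knocking. Suppose one that arrived in round $u'$ is calling. Then $u'+5K\le u+K\le u'+6K-2$. Thus round $u$ belonged to its wait and followed at least $3K$ acceptances by $a_0$. The first knock of $e$ caused its rejection in that round and made it a resident. This is a contradiction.

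*Step 3: exactly one entrant remains.* In round $u+K$, player $e$ proposes to $a_0$ for the second time, so it is on trial. The accepted player $q$ is therefore on trial too. By (2), any resident proposing to $a_0$ has seat $0$, so by Lemma B.1(a), $q$ is not a resident. Hence $q$ is an entrant that has waited for at most one earlier round. Its arrival round $u'$ is $u-1$ or $u$.

All other entrants are rejected and take seat $1$. So do all residents with seat $0$, because their phase is at most $2K+1<3K$. From now on, everyone but $q$ is a resident seated in $\{1,\dots,K-1\}$. By (2), none of them proposes to $a_0$ through round $u+6K-2$. Since $q$ stays at least $6K$ rounds, it completes its wait in round $v=u'+5K-1$ and its call in round $v+K-1\le u+6K-2$.

*Step 4: the seats are distinct in round $u+2K-1$.* This is a version of the parking argument of Konheim & Weiss (1966). Put $s=u+K+1$. By (2), all phases are below $3K$ in rounds $s,\dots,s+K-3$. In these rounds, every rejected resident moves one step along the cycle $1\to2\to\dots\to K-1\to1$.

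Suppose two residents share a seat in round $s+K-2$. If $s<t\le s+K-2$ and two residents share a seat in round $t$, at most one of them was accepted there in round $t-1$. The other came from the preceding seat, which was therefore shared in round $t-1$. Going backward, we obtain distinct seats $k_0,\dots,k_{K-2}$ such that $k_{j+1}=\mathrm{next}(k_j)$ and $k_j$ is shared in round $s+j$.

Let $q_j$ be the player accepted at $k_j$ in round $s+j$. It stays there for the next round and afterwards moves at most one step per round. For $j<j'\le K-2$, its seat in round $s+j'$, if it is still present, is among $k_j,\dots,k_{j'-1}$. In particular, it is not $k_{j'}$. Hence $q_0,\dots,q_{K-2}$, a player rejected at $k_{K-2}$ in round $s+K-2$, and $q$ are $K+1$ distinct players. This is a contradiction.

*Step 5: the call aligns the counters.* By Step 4, nobody is rejected in rounds $u+2K-1,\dots,v$. There are at least $3K$ such rounds. So in round $v+1$, every resident has phase at least $3K$ and is not on trial at its seat.

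In round $v+k$, for $1\le k\le K-1$, player $q$ makes its second proposal to $a_k$ and is on trial there. The resident at $a_k$, if any, is rejected. It keeps its seat and has counter $k+1$ in round $v+k+1$. No other rejection occurs. Thus every resident has counter $K$ in round $v+K$. In that round, $q$ is a resident with counter $K$ and seat $0$. ∎

**Lemma B.3 (Persistence).** *In every round $t\ge v+K$ of the epoch, all present players have counter $t-v$ and distinct seats. No player is rejected more than $K-1$ times in one contest. This holds whatever the arms decide and whoever departs.*

*Proof.* While the counters agree and the seats are distinct, collisions occur only in contest slots. These never reset a counter. It remains to show that each completed contest produces distinct seats.

During a contest, call the last player accepted by an arm in a contest slot its *holder*, even if that player has since left. An accepted player repeats its proposal until it leaves or is rejected, and a rejection gives the arm a new holder. So each player holds at most one arm, and a player who was just rejected holds none. If some player were rejected by all $K$ arms, that player and the $K$ holders would be $K+1$ distinct players. Hence each player is rejected at most $K-1$ times.

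The contest thus has at most $K(K-1)\le K^2-2$ rejections. After a contest slot with no rejection, the proposals repeat and no further rejection occurs. The last two of the $K^2$ contest slots are therefore free of rejections. Every remaining player takes its last arm as its seat, and these arms are distinct. ∎

### B.2. Learning Analysis

**Lemma B.4.** *There is a random integer $m_0$, with $\mathbb E m_0=O(B)$ and $\mathbb E m_0^2=O(B^2)$, such that the following holds in the contest of every meeting $m\ge m_0$ held after round $v+K$ in the epoch. Each player lists the arms in its true order, and each arm accepts its truly best proposer.*

*Proof.* Draw in advance the sequence of utilities that each side of each pair will observe. At most $2K^2$ sequences concern the players of this epoch. Let $m_1$ be the least positive integer such that, in each of these sequences and for every $n\ge m_1$, the average of the first $n$ terms has error less than $\Delta/4$.

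Let $Z_n$ be the centered sum of the first $n$ terms of one sequence. By Hoeffding's lemma, $\exp(\Delta Z_n-n\Delta^2/8)$ is a nonnegative supermartingale starting at $1$. If $Z_n\ge n\Delta/4$ for some $n\ge m$, it reaches $e^{m\Delta^2/8}$. By Ville's maximal inequality, this has probability at most $e^{-m\Delta^2/8}$. The same bound holds for $-Z_n$, so
$$\mathbb P(m_1>m)\le4K^2e^{-m\Delta^2/8}.$$
Set $m_0=\max\{m_1,\,2,\,\lceil16\lambda(T_i)/\Delta^2\rceil\}$. The tail bound gives both moment estimates.

By Lemma B.3, sampling slots are free of collisions. At the contest of meeting $m$, each present player has therefore been matched to each arm at least $m$ times. For $m\ge m_0$, nobody is on trial. Each player's estimates have error less than $\Delta/4$, and each arm's indices have error less than $\Delta/4+\sqrt{\lambda(T_i)/m}\le\Delta/2$. All comparisons are correct. ∎

### B.3. Combining the Auxiliary Results

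*Proof of Theorem 5.1.* Let *cycle* $m$ consist of the rounds $t$ of the epoch with $c_m\le t-v<c_{m+1}$. Since $c_m\ge m^2$ and $t-v\le L$, every nonempty cycle has $m\le\sqrt L$. Its length is at most
$$c_{m+1}-c_m\le G(H+1)+2m\le G(H+1)+2\sqrt L.$$
Call cycle $m>m_0$ *good* if the population is constant throughout cycles $m-1$ and $m$, and *bad* otherwise. Each round contributes at most $1$ to $R_i^+$.

**Part A: Learning.** The number of rounds of the epoch before cycle $m_0+1$ is at most
$$5K+c_{m_0+1}=O(K^3m_0+m_0^2).$$
By Lemma B.4, its expectation is $O(K^3B+B^2)$.

**Part B: Departures.** Player $p_i$ is present throughout the epoch, so at most $K-1$ players leave during it. Each departure makes at most two cycles bad. The bad cycles have total length at most
$$2(K-1)\big(G(H+1)+2\sqrt L\big)\le4K\sqrt L+O(K^4).$$

**Part C: Meetings.** Let cycle $m$ be good, and let $m^*$ be the POSM of its population. By Lemmas B.3 and B.4, the contest of meeting $m-1$ is a complete run of deferred acceptance with the true preferences. It seats the players according to $m^*$. The contest of meeting $m$ repeats this run, as far as the epoch lasts. So the realized matching is $m^*$ in every round of cycle $m$ outside the slots of meeting $m$.

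In that meeting, $p_i$ has $K$ sampling slots and at most $K-1$ rejections. In every other contest slot it is accepted by an arm that it weakly prefers to $m^*(i)$, because deferred acceptance moves down its list and stops at $m^*(i)$. Such a slot contributes nothing. The good cycles therefore contribute at most $2K\sqrt L$ in total.

Adding the three parts, an epoch of length $L$ contributes at most $6K\sqrt L+O(K^4+K^3B+B^2)$ in expectation. The $S_i$ epoch lengths sum to $\tau_i$. By Cauchy–Schwarz, their square roots sum to at most $\sqrt{S_i\tau_i}$. ∎

**Remark B.5 (Shorter stays).** Lemma B.2 uses the minimum stay only for players who arrive in rounds $u-1$ and $u$. For an arbitrary schedule, Theorem 5.1 therefore holds after adding the lengths of the epochs in which one of those players stays fewer than $6K$ rounds. The damage does not carry over to other epochs.

## C. Proofs for Section 6

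*Proof of Theorem 6.1.* Use the utilities of Appendix A. Player $y$ stays for $S$ blocks, each made of $w+1$ windows of length $w$. A fresh player with the utilities of $z$, ranked above $y$ by every arm, arrives at the start of each block. We fix the departure times one block at a time. Later choices do not affect earlier rounds.

Consider the continuation in which the current copy of $z$ stays for the whole block. Let $J$ count the rounds of the block in which $y$ is rejected, and let $Y$ count those in which $b$ accepts $y$.

- If $\mathbb EY\ge w^2/8$, this copy has regret at least $3w^2/32\ge3L/64$. The first alternative holds.
- Otherwise, if $\mathbb EJ\ge w/8$, keep this continuation. The block contributes at least $w/16$ to $R_y^+$.
- Otherwise, let $Y_W$ be the part of $Y$ that falls in window $W$. By averaging, one of the last $w$ windows satisfies
$$\mathbb P(y\text{ is rejected in }W)+\mathbb EY_W/w\le1/4.$$
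Let the copy leave at the start of $W$, and couple the two runs. Now $y$ is alone and is always accepted. Whenever it had no rejection in $W$ in the original continuation, it makes the same proposals there. It thus misses $b$ in at least $3w/4$ rounds of $W$ in expectation, and loses at least $1/2$ in each.

If the first case never occurs, then $R_y^+\ge Sw/16$. Finally, $\sqrt{S\cdot SL}\le\sqrt2\,Sw$ and $16\sqrt2<23$. ∎

*Proof of Proposition 6.2.* Use the player utilities of Appendix A. Arm $b$ ranks $z\succ y\succ x$, and every other arm ranks $y\succ z\succ x$. All utilities and tie-breaking rules are deterministic. The stable matchings of $\{z,y\}$ and $\{y,x\}$ are unchanged, and so is (1). Every player makes the same first proposal, and we may choose whether that arm plays the role of $a$ or of $b$.

*(a)* Let the first proposal go to $a$, and assume a sublinear lifetime guarantee. Extend the base schedule forever. By (1), $D$ has density zero. Choose $t_0\ge6K$ such that $a$ has accepted $y$ by round $t_0$ and never accepts $z$ on trial afterwards. After $t_0$, arm $a$ never rejects $y$.

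Suppose $y$ eventually proposes only to $a$. Then a late departure of $z$ leaves its observations unchanged, and it suffers linear regret. So $y$ proposes elsewhere infinitely often. These rounds lie in $D$. Hence, for every $w\ge6K$, there is $s>t_0$ such that $y$ proposes elsewhere in round $s$ and to $a$ in rounds $s+1,\dots,s+w$.

Let $x$ be present in rounds $s,\dots,s+w$, and let round $s$ be the last round of $z$. Three players are present in round $s$, which is allowed because $K\ge3$. In that round $a$ accepts $x$, which uses up its only trial there, and the outcome for $y$ is unchanged. Afterwards $a$ chooses $y$ over $x$. Thus $y$ keeps $a$ for $w$ rounds, and $R_x\ge w/2-1$. For large $w$ this contradicts the guarantee.

*(b)* Let the first proposal go to $b$, and assume the stated bound. In the base schedule of length $n$, (1) gives $|D|=O(\sqrt n)$. Player $z$ is accepted on trial in at most $2K$ rounds. So there is an interval $W$ of $\Omega(n/K)$ rounds, after round $1$, that contains none of them. Within $W$, player $y$ is rejected only at $b$, and only when it is not on trial there.

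Let $z$ leave at the start of $W$. In each round of $W$ in which $y$ was rejected, insert a fresh copy of $z$ for that round alone. The copy proposes to $b$ and wins, because it is on trial. Hence $y$ observes exactly what it observed in the base schedule.

In every round of $W\setminus D$, player $y$ is alone and proposes to $a$, losing $1/2$. End its stay with $W$. Then $R_y^+=\Omega(n/K)$, while $S_y\le|D|+1=O(\sqrt n)$. The assumed bound gives $R_y^+=O(n^{3/4})$, a contradiction for large $n$. ∎
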